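# A short proof of global convergence for the MHS\* and MPRP\* conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear conjugate gradient methods are a standard tool for large unconstrained minimization problems. Yacine and Abd Elhamid introduced two such methods, MHS\* and MPRP\*. They proved that $\liminf\|g_k\|=0$ under the strong Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. We give one direct proof for both methods. It bounds the gradient norm by the slopes along two consecutive search directions, and it uses no sufficient descent estimate, no recurrence for the lengths of the directions, and no argument by contradiction. Under the same assumptions, it gives the stronger conclusion $\lim\|g_k\|=0$ for every infinite sequence generated by either method.

**Keywords:** Conjugate gradient method; Strong Wolfe line search; Sufficient descent condition; Global convergence.

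## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them well suited to large instances of the problem

$$\min\{f(x):x\in\mathbb R^n\}, \tag{1}$$

where $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A CG method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0. \tag{3}$$

The classical coefficients of Hestenes–Stiefel [6], Polak–Ribière–Polyak [10, 11], Fletcher–Reeves [4] and Dai–Yuan [3] are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Throughout, the step $\alpha_k>0$ satisfies the strong Wolfe line search (SWLS) conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{4}$$

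$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{5}$$

with $0<\delta<\sigma<1$.

In 1985, Al-Baali [1] proved that the FR method has sufficient descent and converges globally when $\sigma<\frac12$. Gilbert and Nocedal [5] extended this to $|\beta_k|\le\beta_k^{FR}$, and Dai and Yuan [3] proved convergence of the DY method. These proofs assume that the gradients stay away from zero, solve a recurrence for $\|d_k\|^2$, and use the harmonic series to contradict the Zoutendijk condition [16]. The recent unified treatment of FR and DY type methods in vector optimization by Lucambio Pérez and Prudente [9, Theorem 4.3] follows the same plan.

Building on the coefficients of Wei, Yao and Liu [12] and Zhang [15], Yacine and Abd Elhamid [14] proposed the MHS\* and MPRP\* methods. Their main result [14, Theorems 4 and 5] is that $\liminf\|g_k\|=0$ for both. They prove a descent theorem for each method and then carry out the above plan twice. For MHS\* they compare with $\beta_k^{DY}$. For MPRP\* they compare with $\beta_k^{FR}$ and use $\sigma<\frac12$.

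Two other lines of work are closest to ours. The first controls the size of $\beta_kd_k$. Kamandi and Amini [7] take

$$\beta_k=\tau\frac{\|g_{k+1}\|}{\|d_k\|},\qquad 0<\tau<1,$$

which gives both $\|d_k\|\le(1+\tau)\|g_k\|$ and sufficient descent. Li, Ni and Zhang [8] obtain estimates of the same kind for a modified PRP method. Together, the two estimates keep the angle between $d_k$ and $-g_k$ uniformly acute, so that the Zoutendijk condition yields convergence. This argument already gives a short proof for MHS\*. For MPRP\*, however, the constant corresponding to $\tau$ can be arbitrarily large, and descent then needs its own proof and a restriction on $\sigma$.

The second line is due to Dai, Han, Liu, Sun, Yin and Yuan [2], who avoid sufficient descent by means of the inequality

$$\|g_{k+1}\|^2\le\sigma|\beta_k|\,|g_k^Td_k|+|g_{k+1}^Td_{k+1}|. \tag{6}$$

They square (6), combine it with a lower estimate for $\|d_{k+1}\|^2$, and compare consecutive terms of the Zoutendijk series. This shows, for descent methods with the SWLS, that either $\liminf\|g_k\|=0$ or $\sum\|g_k\|^4/\|d_k\|^2<\infty$. The result of [14] can also be deduced from that theorem.

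We take inequality (6) from the second line and the bound on $\|d_k\|$ from the first. Our contribution is the observation that, used together, they make the remaining steps of both arguments unnecessary. A factor $\|g_{k+1}\|$ cancels from (6), and what is left on the right tends to zero. All the ingredients are proved below.

Section 2 recalls the methods and their elementary properties. Section 3 contains the convergence proof, and Section 4 concludes.

## 2 Modified formulas and algorithms

### 2.1 Main contributions

For $\eta\in[0,1]$, put

$$N_k(\eta)=\|g_{k+1}\|^2-\eta\,\frac{|g_{k+1}^Td_k|\,|g_{k+1}^Tg_k|}{\|d_k\|\,\|g_k\|}.$$

The coefficients of [14] are

$$\beta_k^{MHS^*}=\frac{N_k(\eta_1)}{d_k^Ty_k+\xi_1\|d_k\|\|g_{k+1}\|},\qquad \eta_1\in[0,1],\ \xi_1>1, \tag{7}$$

$$\beta_k^{MPRP^*}=\frac{N_k(\eta_2)}{\|g_k\|^2+\xi_2\|d_k\|\|g_{k+1}\|},\qquad \eta_2\in[0,1],\ \xi_2>0. \tag{8}$$

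We write $\xi$ for $\xi_1$ or $\xi_2$, according to the method.

By the Cauchy–Schwarz inequality, both numerators lie in $[0,\|g_{k+1}\|^2]$. Condition (5) forces $g_k^Td_k\le0$ and gives

$$d_k^Ty_k\ge(1-\sigma)(-g_k^Td_k)\ge0. \tag{9}$$

Hence both denominators are at least $\xi\|d_k\|\|g_{k+1}\|$, and

$$|\beta_k|\,\|d_k\|\le\frac{\|g_{k+1}\|}{\xi}. \tag{10}$$

The convergence proof uses nothing about (7) and (8) except (10). It has the following features:

- One computation covers both methods.
- It applies to every infinite run, for all $0<\delta<\sigma<1$ and all parameters in (7) and (8).
- It shows that the whole sequence of gradients tends to zero.

### 2.2 Algorithms

**Algorithm 1** (MHS\* and MPRP\* [14]).

- **Step 1.** Choose $x_0$, constants $0<\delta<\sigma<1$, and the parameters in (7) or (8). Put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.
- **Step 2.** Find $\alpha_k>0$ satisfying (4) and (5), and compute $x_{k+1}$ from (2). Stop if $g_{k+1}=0$.
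- **Step 3.** Compute $\beta_k$ from (7) for MHS\*, or from (8) for MPRP\*.
- **Step 4.** Compute $d_{k+1}$ from (3), increase $k$ by one, and return to Step 2.

The stopping tolerance is set to zero here, as is usual in an asymptotic analysis. As in [14], the convergence theorem concerns infinite sequences generated by the algorithm. Along such a sequence $g_k\ne0$ and $d_k\ne0$, since $N_k$ is defined for every $k$.

### 2.3 The sufficient descent direction

This subsection is not used in the convergence proof. It recovers the descent estimates of [14, Theorems 1 and 2], which ensure that Step 2 can be carried out. The induction below is Al-Baali's [1].

**Theorem 1.** *Let $r_k=-g_k^Td_k/\|g_k\|^2$. Every direction produced by Algorithm 1 satisfies $|r_k-1|\le1/\xi$. For MPRP\* it also satisfies $|r_k-1|\le\sigma/(1-\sigma)$. Thus $g_k^Td_k\le-c\|g_k\|^2$ holds with $c=1-1/\xi>0$ for either method if $\xi>1$, and with $c=(1-2\sigma)/(1-\sigma)>0$ for MPRP\* if $\sigma<\frac12$.*

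*Proof.* By (3), $r_0=1$ and

$$|r_{k+1}-1|=\frac{|\beta_k|\,|g_{k+1}^Td_k|}{\|g_{k+1}\|^2}.$$

This is at most $1/\xi$ by (10). For MPRP\* it is also at most $\sigma r_k$, by (5) and $0\le\beta_k\le\beta_k^{FR}$. Since $|r_k-1|\le\sigma/(1-\sigma)$ implies $\sigma r_k\le\sigma/(1-\sigma)$, the second bound follows by induction. ∎

If $f$ is bounded below and $g_k^Td_k<0$, an SWLS step exists. Indeed, the function $\alpha\mapsto f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ on $[0,\infty)$ has negative derivative at $0$ and tends to $+\infty$. It therefore has a global minimizer $\alpha_k>0$. This step satisfies (4) and $g_{k+1}^Td_k=\delta g_k^Td_k$, hence also (5). So, for such $f$ and in the parameter ranges where Theorem 1 gives $c>0$, the algorithm either reaches a stationary point or generates an infinite sequence.

## 3 Convergence analysis

We work under the hypotheses of [14].

**Assumption 1.** The set $S=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is bounded.

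**Assumption 2.** There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $S$.

Since $S$ is compact, $f$ has a finite minimum $f^*$. Denote the downhill slope along $d_k$ by

$$t_k=\frac{-g_k^Td_k}{\|d_k\|}.$$

By (5), $t_k\ge0$. By (4), all iterates therefore lie in $S$.

We first recall the classical result of Zoutendijk [16] and Wolfe [13], with its usual proof.

**Theorem 2.** *Under Assumptions 1 and 2, every infinite sequence generated by Algorithm 1 satisfies*

$$\sum_{k\ge0}t_k^2\le\frac{L\,(f(x_0)-f^*)}{\delta(1-\sigma)}. \tag{11}$$

*In particular, $t_k\to0$.*

*Proof.* By (9) and Assumption 2, $(1-\sigma)t_k\le\|y_k\|\le L\alpha_k\|d_k\|$. Hence (4) gives

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k\|d_k\|\,t_k\ge\frac{\delta(1-\sigma)}{L}\,t_k^2.$$

Summing over $k$ proves (11). ∎

The next theorem contains both convergence theorems of [14].

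**Theorem 3.** *Under Assumptions 1 and 2, every infinite sequence generated by the MHS\* or the MPRP\* algorithm, with any $0<\delta<\sigma<1$, satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* By (3) and (10), $\|d_{k+1}\|\le(1+1/\xi)\|g_{k+1}\|$. Take the inner product of (3) with $g_{k+1}$, and apply (5), then (10) and this bound:

$$\begin{aligned}
\|g_{k+1}\|^2&=\beta_k\,g_{k+1}^Td_k-g_{k+1}^Td_{k+1}\\
&\le\sigma|\beta_k|\,\|d_k\|\,t_k+\|d_{k+1}\|\,t_{k+1}\\
&\le\frac{\|g_{k+1}\|}{\xi}\,\bigl(\sigma t_k+(1+\xi)\,t_{k+1}\bigr).
\end{aligned}$$

Therefore

$$\xi\,\|g_{k+1}\|\le\sigma t_k+(1+\xi)\,t_{k+1}, \tag{12}$$

and the right-hand side tends to zero by Theorem 2. ∎

**Remark 1.** The same inequality gives a rate. Since $t_0=\|g_0\|$, (12) also holds for $k=-1$ if we put $t_{-1}=0$. The triangle inequality in $\ell^2$ and (11) then yield

$$\sum_{k\ge0}\|g_k\|^2\le C:=\Bigl(1+\frac{1+\sigma}{\xi}\Bigr)^2\,\frac{L\,(f(x_0)-f^*)}{\delta(1-\sigma)}.$$

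Under the hypotheses of Theorem 3, it follows that $\min_{0\le k<K}\|g_k\|\le\sqrt{C/K}$ for every $K\ge1$.

**Remark 2.** Both Theorem 3 and [14, Theorem 5] take the generated sequence as given. Its existence cannot be guaranteed for all MPRP\* parameters. Let $f(x)=x^2/2$ on $\mathbb R$, with $x_0=1$, $\delta=10^{-3}$, $\sigma=0.9$, $\eta_2=0$ and $\xi_2=1/9$. The steps to $x_1=0.9$ and $x_2=-0.81$ satisfy (4) and (5), and they give $d_1=-18/11$ and $d_2=\frac5{13}g_2$. Then $g_2d_2>0$, so no further step satisfies (5). By Section 2.3, such a breakdown cannot occur under Assumption 1 for MHS\*, or for MPRP\* with $\sigma<\frac12$ or $\xi_2>1$. These cases include all those covered by the proofs in [14].

## 4 Conclusion

Global convergence of the MHS\* and MPRP\* methods follows from the single inequality (12) and the classical fact that the slopes $t_k$ tend to zero. This replaces the two descent theorems, the two recurrences and the two contradiction arguments used in the original convergence analysis. Under the SWLS and Assumptions 1 and 2, it also shows that the gradient norms are square summable along every infinite run. The argument applies unchanged to any CG coefficient that satisfies (10) for some $\xi>0$.
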